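\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\nbin}{n_{\mathrm{bin}}}
\newcommand{\nter}{n_{\mathrm{ter}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Optimal Width of Fully Connected Binarized Neural Networks\\ with One Hidden Layer}
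\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fully connected binarized neural network (FC-BNN) with one hidden layer of $2^d$ neurons can represent every function of $d$ binary inputs. We study how many hidden neurons are really needed, and prove matching bounds in three scenarios: (1) for almost all Boolean functions, the minimal width is $\Theta(2^d/\log d)$; (2) to approximate every function with values in $[-1,1]$ within uniform error $\eps\le1/\log d$, it is $\Theta(2^d\min\{1,\log(1/\eps)/\log d\})$; (3) if connections may be removed, so that the weights are ternary, both statements hold with $d$ in place of $\log d$. For typical Boolean functions, full connectivity therefore costs a factor of order $d/\log d$ in width. The upper bounds follow from a general theorem on sparse approximation from a fixed dictionary, which assumes only second and fourth moment bounds.
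\end{abstract}

\section{Introduction}
\label{sec:intro}

Binarized neural networks (BNNs) restrict weights and activations to $\{\pm1\}$, which makes each neuron cheap to store and to evaluate~\cite{hubara}. Whether the whole network is cheap depends on how many additional neurons the restriction requires. A universal approximation (UA) theorem alone does not answer this question.

Yayla, G\"unzel, Ramosaj and Chen~\cite{yayla} studied the layer requirements for UA in fully connected BNNs (FC-BNNs), where no hidden weight may be zero. They determined the minimal number of hidden layers. For $d$ binary inputs it is one, and their construction spends one neuron on each of the $2^d$ inputs. To our knowledge, no upper bound of the form $o(2^d)$ was known for this model, even for typical Boolean functions.

Counting shows where a saving would have to come from. A binarized neuron recognizes a Hamming ball, with the weights as its center and the threshold as its radius. There are only about $d\,2^d$ balls, and the order of the hidden neurons is irrelevant. In a layer of nearly $2^d$ neurons, each neuron thus carries only about $\log_2d$ bits, almost all of them in its threshold. These bits are hard to use. Most radii give balls with exponentially many points, so a neuron cannot simply be assigned to its own group of $\log d$ inputs. We show that a constant fraction of the bits can be used nevertheless.

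\textbf{Our contributions} are the following bounds for networks with one hidden layer and binary inputs. As in the basic model of~\cite{yayla}, thresholds and output weights are real.
\begin{itemize}
\item In Section~\ref{sec:binary}, we show that almost every Boolean function is computed without error by the sign of an FC-BNN of width $O(2^d/\log d)$. Moreover, \emph{every} function with values in $[-1,1]$ is approximated uniformly within $\eps$ at width
\[
O\Big(2^d\min\Big\{1,\ \frac{\log(1/\eps)+\log\log d}{\log d}\Big\}\Big).
\]
\item In Section~\ref{sec:negative}, we show that the first bound is optimal, and that the second is optimal for $\eps\le1/\log d$. In particular, UA with $o(2^d)$ neurons is possible if and only if $\eps=d^{-o(1)}$. For the worst function at constant accuracy, a gap of order $\log\log d$ remains.
\item In Section~\ref{sec:ternary}, we allow zero weights. The optimal width for almost all Boolean functions then drops to $\Theta(2^d/d)$. No larger fixed weight set improves this order.
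\end{itemize}

Together with the known result for real weights, this gives the optimal width for almost all Boolean functions as
\[
\underbrace{\Theta(2^d/\log d)}_{\text{binary weights}},\qquad
\underbrace{\Theta(2^d/d)}_{\text{ternary weights}},\qquad
\underbrace{\Theta(2^d/d^2)}_{\text{real weights~\cite{covers,kane}}}.
\]
The main technical step is the approximation theorem of Section~\ref{sec:dictionary}. Before that, Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}
\label{sec:related}

UA theorems for quantized networks that need not be fully connected appear in~\cite{spallanzani}, and size bounds for deep quantized ReLU networks in~\cite{ding}. The closest work is~\cite{yayla}, whose Theorem~2 gives the width $2^d$ that we improve.

For real weights, almost all Boolean functions require $\Omega(2^d/d^2)$ hidden neurons, see~\cite{kane}. Upper bounds follow from exact hyperplane covers, because two neurons detect a hyperplane. Covering the cube by spheres of radius one gives $O(2^d/d)$~\cite{aaronson}, and a recent preprint reaches $O(2^d/d^2)$~\cite{covers}. Such constructions store the function in the magnitudes of the weights, and they do not apply to binary weights.

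Our approach is related to sparse regression codes. These compress a Gaussian vector by a sparse combination of the columns of an i.i.d.\@ Gaussian matrix, either at once~\cite{vjt} or by successive refinement~\cite{vst}. Our dictionary is deterministic and has many exact linear dependencies, and we need to control the error in every coordinate.

We borrow several ideas. Lemma~\ref{lem:step} uses the conditional second moment method for Gaussian mixtures, as in the work of Reeves, Xu and Zadik~\cite{rxz} on sparse regression, followed by Talagrand's transportation inequality~\cite{talagrand}. The passage from random to arbitrary targets is a form of classical dithering. Writing a random sign in terms of dependent Gaussians is in the spirit of Song~\cite{song}, although an elementary approximate version suffices here. The lower bounds are standard counting and volume arguments.

\section{System Model and Preliminary Results}
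\label{sec:model}

\subsection{System Model and NN Structures}

Let $N=2^d$. We identify functions on $\{\pm1\}^d$ with vectors in $\Rbb^N$. We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, and $\preceq$ for the positive semidefinite order. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $d$ is sufficiently large throughout.

Let $\sigma_b(t)=1$ for $t>b$ and $\sigma_b(t)=-1$ otherwise. A \emph{neuron} is a function $\bx\mapsto\sigma_b(\bw\cdot\bx)$. A network of \emph{width} $n$ is a function
\[
\Ocal(\bx)=\sum_{j=1}^n\beta_j\,\sigma_{b_j}(\bw_j\cdot\bx),\qquad \beta_j,b_j\in\Rbb .
\]
It is an \emph{FC-BNN} if all $\bw_j\in\{\pm1\}^d$, and \emph{ternary} if all $\bw_j\in\{-1,0,1\}^d$. We denote by $\nbin(f,\eps)$ and $\nter(f,\eps)$ the least width of a network of the respective type with $\norm{\Ocal-f}_\infty\le\eps$. By~\cite[Theorem~2]{yayla}, both are at most $N$. A network \emph{classifies} a Boolean function $f:\{\pm1\}^d\to\{\pm1\}$ if $f(\bx)\Ocal(\bx)>0$ for all $\bx$. This holds whenever $\norm{\Ocal-f}_\infty\le1/2$.

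The indicator of a set $\{\bx:\bw\cdot\bx=r\}$ is a linear combination of two neurons with weight vector $\bw$. In particular, two binary neurons give the indicator of a single point.

\subsection{Preliminary Results}

The functions $\chi_T(\bx)=N^{-1/2}\prod_{i\in T}x_i$, for $T\subseteq\{1,\dots,d\}$, form an orthonormal basis. Those with $|T|=k$ span the \emph{level} $H_k$, which has dimension $N_k=\binom dk$. Let $\Pi_k$ be the orthogonal projection onto $H_k$. We use the standard estimates
\begin{equation}\label{eq:binomial}
N_k/N\le d^{-1/2},\qquad N_k/N\le e^{-2(k-d/2)^2/d}.
\end{equation}

Let $\bw\in\{-1,0,1\}^d$ have $s$ nonzero entries. The functions of $\bw\cdot\bx$ form a space $U_{\bw}$ of dimension $s+1$, which is spanned by the neurons with weight vector $\bw$. One orthonormal basis of $U_{\bw}$ consists of the normalized indicators $\phi_{\bw,r}$ of the nonempty sets $\{\bw\cdot\bx=r\}$. A second one consists of the normalized elementary symmetric polynomials
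\begin{equation}\label{eq:zonal}
u_{\bw,k}=\binom sk^{-1/2}\sum_{|T|=k}\Big(\prod_{i\in T}w_i\Big)\chi_T\ \in H_k,\qquad 0\le k\le s .
\end{equation}
If $\bw$ is uniform among the vectors with $s$ nonzero entries, then averaging first over the signs and then over the support gives
\begin{equation}\label{eq:average}
\E\,u_{\bw,k}u_{\bw,k}^\top=\Pi_k/N_k .
\end{equation}

The Wasserstein distance $\Wcal$ of two random vectors, or of their laws, is the minimum of $(\E\norm{Y-Y'}^2)^{1/2}$ over all couplings. Couplings with a common marginal can be glued together~\cite[Chapter~1]{villani}. Talagrand's inequality~\cite{talagrand} states, after a linear change of variables, that a nondegenerate Gaussian law $\nu$ with covariance at most $\lambda I$ satisfies
\begin{equation}\label{eq:talagrand}
\Wcal(\nu',\nu)^2\le2\lambda\KL(\nu'\,\|\,\nu)\qquad\text{for every law }\nu'.
\end{equation}
Here $\KL$ denotes relative entropy.

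\section{Sparse Approximation From a Fixed Dictionary}
\label{sec:dictionary}

This section does not refer to neurons. Let $L$ be sufficiently large, let $N\ge2^L$, and let $H$ be a subspace of $\Rbb^N$. Let $\Dcal$ be a finite family of nonzero vectors in $H$, and put $S=\sum_{a\in\Dcal}aa^\top$, regarded as an operator on $H$. We assume that
\begin{equation}\label{eq:second}
I\preceq S\preceq L^4I,\qquad \tr S^{1/2}\le2N,
\end{equation}
and
\begin{equation}\label{eq:fourth}
\sum_{a\in\Dcal}\frac{\ip va^4}{\norm a^2}\le e^{-L/1000}\norm v^4\qquad\text{for all }v\in H.
\end{equation}
The last condition says that no direction is served mainly by dictionary vectors close to it.

For $f\in\Rbb^N$ and $\theta\ge0$, let $\cost_\theta(f)$ be the least number of dictionary vectors and coordinate vectors that, together with $H^\perp$, span a vector $F$ with $\norm{f-F}_\infty\le\theta$. Thus $H^\perp$ is free of charge. Clearly $\cost_{|\lambda|\theta}(\lambda f)\le\cost_\theta(f)$, and
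\begin{equation}\label{eq:cost}
\cost_{\theta+\theta'}(f+f')\le\cost_\theta(f)+\cost_{\theta'}(f'),\qquad
\cost_\theta(f)\le\#\{i:|f_i|>\theta\}.
\end{equation}

\begin{theorem}\label{thm:dictionary}
Assume \eqref{eq:second} and \eqref{eq:fourth}.
\begin{itemize}
\item[(a)] For every $f\in[-1,1]^N$ and $0<\eps\le1/2$, we have $\cost_\eps(f)\le CN\log(L/\eps)/L$.
\item[(b)] All but a fraction $\exp(-2N/L^2)$ of the vectors $y\in\{\pm1\}^N$ satisfy $\cost_{1/2}(y)\le CN/L$.
\end{itemize}
\end{theorem}

The proof rests on two lemmas. The first shows that a sparse random sum with covariance at most $\rho I$ behaves like a Gaussian vector once standard Gaussian noise is added. We will use it about $1/\rho$ times in succession, so it is essential that the error is of order $\rho^{3/2}$ rather than $\rho$.

\begin{lemma}\label{lem:step}
Let $X=\sum_a\xi_ab_a$ be a finite sum with $b_a\in H$. The $\xi_a$ are independent, and $\xi_a$ equals each of $\pm1$ with probability $p_a/2$ and $0$ otherwise. Put $T=\sum_ap_ab_ab_a^\top$. Let $\ell\ge1$, $0<\rho\le1/(10\ell)$ and $N\ge\rho^{-8}$, and suppose that
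\[
\norm{b_a}^2\le\ell,\qquad T\preceq\rho I,\qquad
\sum_ap_a\ip v{b_a}^4\le\rho^2e^{-\ell}\norm v^4\quad(v\in H).
\]
If $Z$ is a standard Gaussian vector in $H$ independent of $X$, then
\[
\Wcal\big(Z+X,\ \Ncal(0,I+T)\big)^2\le C\ell\rho^3N .
\]
\end{lemma}

\begin{proof}
Put $Q=T(I+2T)^{-1}$, $K=I-Q$ and $u=\tr(QT)$. Then $0\preceq Q\preceq\rho I$ and $u\le\tr T^2\le u+2\rho^3N$.

\textbf{Step 1:} Conditioning.
For a symmetric operator $A$, expanding $\ip X{AX}$ into uncorrelated terms gives
\begin{equation}\label{eq:variance}
\operatorname{Var}\ip X{AX}\le2\tr(ATAT)+\sum_ap_a\ip{b_a}{Ab_a}^2 .
\end{equation}
For $A=Q$, this is at most $3\ell\rho^3N$. Let $\mathcal G=\{x:\ip x{Qx}\ge u-\rho^3N\}$. By Chebyshev's inequality,
\[
\Prob(X\notin\mathcal G)\le3\ell/(\rho^3N)\le\rho^4 .
\]
Let $\widetilde X$ have the law of $X$ conditioned on $\mathcal G$, and couple the two by resampling $X$ when it lies outside $\mathcal G$. Inequality~\eqref{eq:variance} with $A=I$ gives $\E\norm X^4\le2\rho^2N^2$. Hence $\E\norm{X-\widetilde X}^2\le C\rho^3N$ by Cauchy--Schwarz. By~\eqref{eq:talagrand}, it now suffices to prove that
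\[
R:=\KL\big(Z+\widetilde X\,\big\|\,\Ncal(0,I+T)\big)\le C\ell\rho^3N .
\]

\textbf{Step 2:} Second moment.
Let $\varphi$ and $\varphi_T$ be the densities of $\Ncal(0,I)$ and $\Ncal(0,I+T)$. Gaussian integration in an eigenbasis of $T$ gives
\[
k(x,x'):=\int\frac{\varphi(z-x)\varphi(z-x')}{\varphi_T(z)}\,dz
=\frac{\det(I+T)}{\sqrt{\det(I+2T)}}\,
\exp\Big(\ip{Kx}{x'}-\frac{\ip x{Qx}+\ip{x'}{Qx'}}2\Big).
\]
The prefactor equals $\det(I+QT)^{1/2}\le e^{u/2}$. For $x,x'\in\mathcal G$, we therefore have
\[
k(x,x')\le\exp\big(-u/2+\rho^3N+\ip{Kx}{x'}\big).
\]
Define $\psi(v)=\sum_ap_a(\cosh\ip v{b_a}-1)\ge0$. By symmetry and independence,
\begin{equation}\label{eq:mgf}
\E\cosh\ip vX=\E e^{\ip vX}\le e^{\psi(v)} .
\end{equation}
Let $\widetilde X'$ be an independent copy of $\widetilde X$. Applying Jensen's inequality to the expectation over $Z$, and then using~\eqref{eq:mgf}, we get
\begin{equation}\label{eq:KL}
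R\le\E_{\widetilde X}\log\E_{\widetilde X'}k(\widetilde X,\widetilde X')
\le-\frac u2+\rho^3N+\log2+\frac{\E\psi(KX)}{1-\rho^4}.
\end{equation}

\textbf{Step 3:} Cancellation of the leading term.
If $\norm v^2\le\ell$, then $|\ip v{b_a}|\le\ell$ for all $a$. Since $\cosh z-1\le z^2/2+z^4e^{|z|}$, the hypotheses give
\[
\psi(v)\le\tfrac12\ip v{Tv}+\rho^2\ell\norm v^2\le\rho\ell .
\]
We apply this with $v=Kb_a$. By~\eqref{eq:mgf} and the inequality $e^z-1\le z(1+z)$ on $[0,1]$,
\[
\E\psi(KX)\le\sum_ap_a\big(e^{\psi(Kb_a)}-1\big)
\le(1+\rho\ell)\Big(\tfrac12\tr T^2+\ell\rho^3N\Big)\le\frac u2+C\ell\rho^3N .
\]
The terms $u/2$ cancel in~\eqref{eq:KL}, and the claim follows.
\end{proof}

The second lemma approximates a Gaussian vector up to standard Gaussian errors. Define $\omega(\delta)=\delta^{1/3}$ for $\delta\le1$ and $\omega(\delta)=1+\log\delta$ for $\delta\ge1$.

\begin{lemma}\label{lem:gaussian}
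Let $L^{-20}\le\delta\le L^{20}$. Let $G$ be a centered Gaussian vector in $\Rbb^N$ with covariance at most $L^{20}I$ and with $\E\norm G^2\le\delta N$. Then $G$ can be coupled with two standard Gaussian vectors $Z,Z'$ in $\Rbb^N$ so that
\[
\E\cost_1(G+Z-Z')\le C\,\omega(\delta)\,N/L .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the covariance of the projection of $G$ onto $H$. We transport $\Ncal(0,I)$ to $\Ncal(0,I+\Gamma)$ inside $H$ by many sparse steps.

\textbf{Step 1:} A path of covariances.
Put $\alpha=\delta^{2/3}$ if $\delta\le1$ and $\alpha=\delta$ otherwise. Let $J=\lceil L^A\rceil$ for a large absolute constant $A$, and let $t=\alpha/J$. We write $\poly$ for a power of $L$ whose exponent does not depend on $A$. The path has three segments, each indexed by $j=0,\dots,J$:
\[
I+jtS,\qquad I+\alpha S+(j/J)^2\Gamma,\qquad I+(\alpha-jt)S+\Gamma .
\]
Let $V,V'$ be the covariances with indices $j,j+1$ in one segment, and put $\Delta=(V'-V)/t$. In the three segments, $\Delta$ equals $S$, $\frac{2j+1}{J\alpha}\Gamma$ and $-S$, respectively. In all cases $V\succeq I$ and $\norm V,\norm\Delta\le\poly$.

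\textbf{Step 2:} One sparse step.
Put $B_\pm=(\Delta S^{-1}\pm I)/2$. Then $B_+-B_-=I$, and
\begin{equation}\label{eq:B}
B_+SB_+^\top-B_-SB_-^\top=\Delta,\qquad
B_+SB_+^\top+B_-SB_-^\top=\tfrac12\big(S+\Delta S^{-1}\Delta\big).
\end{equation}
Hence $D:=V-tB_-SB_-^\top=V'-tB_+SB_+^\top$, and $D\succeq V/2$ if $A$ is large. Define $M_\pm=D^{-1/2}B_\pm$ and $\ell=L/2000$. For $a\in\Dcal$, let
\[
m_a=\norm{M_+a}^2+\norm{M_-a}^2+L^{-50}\norm a^2,\qquad p_a=t\,m_a/\ell .
\]
Taking $v=a$ in~\eqref{eq:fourth} shows that $\norm a^2\le e^{-L/1000}$, so $p_a\le1$. With $\xi_a$ as in Lemma~\ref{lem:step} and an independent standard Gaussian vector $Z_0$ in $H$, set
\[
F=\sum_{a\in\Dcal}\xi_a\sqrt{\ell/m_a}\;a,\qquad Y_\pm=D^{1/2}(Z_0+M_\pm F).
\]
Then $Y_+-Y_-=F$. The covariances of $F$, $Y_-$ and $Y_+$ are $tS$, $V$ and $V'$.

For each sign, we apply Lemma~\ref{lem:step} with $b_a=\sqrt{\ell/m_a}\,M_\pm a$. We have $\norm{b_a}^2\le\ell$, and $T=tM_\pm SM_\pm^\top\preceq\rho I$ with $\rho=\poly/J$. By~\eqref{eq:fourth},
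\[
\sum_ap_a\ip v{b_a}^4=t\ell\sum_a\frac{\ip{M_\pm^\top v}a^4}{m_a}
\le\poly\cdot e^{-2\ell}\norm v^4\le\rho^2e^{-\ell}\norm v^4
\]
for large $L$. Also $\rho\le1/(10\ell)$ and $N\ge2^L\ge\rho^{-8}$. Thus $Y_-$ and $Y_+$ are within Wasserstein distance $\poly\cdot J^{-3/2}\sqrt N$ of $\Ncal(0,V)$ and $\Ncal(0,V')$, respectively.

\textbf{Step 3:} Counting dictionary vectors.
By~\eqref{eq:B} and $D^{-1}\preceq2V^{-1}$, the expected number of nonzero terms of $F$ is
\begin{equation}\label{eq:atoms}
\sum_ap_a\le\frac t\ell\Big(\tr(V^{-1}S)+\tr(V^{-1}\Delta S^{-1}\Delta)+L^{-46}N\Big).
\end{equation}
Let $\Lambda=\log\det(I+\alpha S)$. On each segment, the terms $t\tr(V^{-1}S)$ sum to at most $2\Lambda$. To see this, omit the multiple of $\Gamma$ from $V$, which can only increase the trace. For each eigenvalue $\lambda$ of $S$, compare the sum with $\int_0^\alpha\lambda(1+z\lambda)^{-1}dz$, using $t\lambda\le1$.

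On the first and third segments, the two traces in~\eqref{eq:atoms} coincide. On the second segment, $\norm\Gamma\le J^2$ implies $V\succeq(j^2+1)J^{-2}\Gamma$. Since $S^{-1}\preceq I$, we obtain
\[
\tr(V^{-1}\Delta S^{-1}\Delta)\le\frac{(2j+1)^2}{J^2\alpha^2}\tr(\Gamma V^{-1}\Gamma)
\le\frac{(2j+1)^2}{(j^2+1)\alpha^2}\tr\Gamma\le\frac{5\delta N}{\alpha^2}.
\]
Finally, concavity and~\eqref{eq:second} give
\[
\Lambda\le2\log\det\big(I+\sqrt\alpha\,S^{1/2}\big)\le2N\log(1+2\sqrt\alpha).
\]
The expected number of dictionary vectors over all $3J$ steps is therefore at most
\[
\frac{CN}L\Big(\log(1+2\sqrt\alpha)+\frac\delta\alpha+\alpha L^{-46}\Big)\le C\omega(\delta)\frac NL .
\]

\textbf{Step 4:} Gluing.
Gluing the couplings of Step~2 produces $Y\sim\Ncal(0,I+\Gamma)$ and $Y'\sim\Ncal(0,I)$ in $H$ such that $Y-Y'$ is the sum of the $3J$ sparse vectors and an error $E$. By the triangle inequality,
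\[
(\E\norm E^2)^{1/2}\le\poly\cdot J^{-1/2}\sqrt N\le L^{-10}\sqrt N
\]
if $A$ is large. By~\eqref{eq:cost}, $\E\cost_1(E)\le L^{-20}N\le\omega(\delta)N/L$.

Now take $Z$ independent of $G$. The projection of $G+Z$ onto $H$ has the law of $Y$, so we may identify the two. Obtain $Z'$ from $Y'$ by adding an independent standard Gaussian vector in $H^\perp$. Then $G+Z-Z'$ differs from $Y-Y'$ by an element of $H^\perp$, which is free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dictionary}]
We will apply Lemma~\ref{lem:gaussian} to several dependent Gaussian vectors and glue the resulting couplings. The dependence is harmless, because expected costs add.

\textbf{Part (a):}
The laws $\Ncal(0,1)$ and $\Ncal(f_i/L^2,1)$ have total variation distance at most $L^{-2}$. Coupling each coordinate separately, we get standard Gaussian vectors $g,g'$ such that $Lf=L^3g'-L^3g$ outside a set of coordinates of expected size at most $N/L^2$. On that set we use coordinate vectors.

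Apply Lemma~\ref{lem:gaussian} to $L^3g$ and $L^3g'$ with $\delta=L^6$. This costs $CN\log L/L$ in expectation, and it leaves an error of at most $2$ and four standard Gaussian vectors. By~\eqref{eq:cost}, each such vector $Z$ satisfies $\E\cost_{\sqrt L/5}(Z)\le2Ne^{-L/50}$. Since $2+4\sqrt L/5\le\sqrt L$, we conclude that
\[
\cost_{1/\sqrt L}(f)\le CN\log L/L\qquad\text{for all }f\in[-1,1]^N .
\]
Applying this bound $\lceil2\log(1/\eps)/\log L\rceil$ times, each time to the rescaled residual, proves~(a).

\textbf{Part (b):}
Let $y$ be uniform in $\{\pm1\}^N$, and let products and absolute values of vectors be coordinatewise. Let $\gamma$ be the least number such that
\[
\E\cost_1(hy)\le\gamma\,\frac NL\Big(\frac{\norm h^2}N\Big)^{1/6}\qquad\text{for all }h\in\Rbb^N .
\]
As $\cost_1(f)\le\min\{N,\norm f^2\}$, we have $\gamma\le L$. We show that $\gamma\le C$.

Suppose that a random vector $X$ has independent symmetric coordinates. Conditioning on $|X|$ and using Jensen's inequality gives
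\begin{equation}\label{eq:symmetric}
\E\cost_1(X)\le\gamma\,\frac NL\Big(\frac{\E\norm X^2}N\Big)^{1/6}.
\end{equation}

Fix $h$ and put $\delta=\norm h^2/N$. If $\delta\notin[L^{-2},L^6]$, then $\cost_1(hy)\le N\min\{1,\delta\}\le\delta^{1/6}N/L$. Otherwise, at most $NL^{-4}\le\delta^{1/6}N/L$ entries of $|h|$ exceed $L^5$. We pay for these with coordinate vectors and set them to zero.

Let $n=4^7$ and $\lambda=\sqrt{\pi/2}$. Let $g_1,\dots,g_n$ be standard Gaussian vectors, independent of each other and of $y$. Then each $y|g_i|$ is a standard Gaussian vector, and
\[
hy=\frac\lambda n\sum_{i=1}^nhy|g_i|+X,\qquad X=hy\Big(1-\frac\lambda n\sum_{i=1}^n|g_i|\Big).
\]
The vector $X$ has independent symmetric coordinates, and $\E\norm X^2\le(\lambda^2-1)\delta N/n\le\delta N/n$. By~\eqref{eq:symmetric},
\begin{equation}\label{eq:part1}
\E\cost_{1/2}(X)\le\frac\gamma4\,\delta^{1/6}\frac NL .
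\end{equation}

Put $\tau=c_0\min\{1,\delta^{1/4}\}$, where the absolute constant $c_0\le1/10$ is chosen below. Apply Lemma~\ref{lem:gaussian} to $G_i=hy|g_i|/\tau$ with parameter $\delta/\tau^2$. Since $\omega(\delta/\tau^2)\le C\delta^{1/6}$, we get standard Gaussian vectors $Z_i,Z_i'$ with
\begin{equation}\label{eq:part2}
\E\cost_\tau\big(hy|g_i|+\tau Z_i-\tau Z_i'\big)\le C\delta^{1/6}\frac NL .
\end{equation}

It remains to approximate the $2n$ vectors $\tau Z_i,\tau Z_i'$. For a standard Gaussian vector $Z$, let $X'$ consist of the entries of $20\tau Z$ that exceed $1$ in absolute value, with zeros elsewhere. Then $\cost_{1/10}(\tau Z)\le\cost_1(X')$ and $\E\norm{X'}^2\le3(20\tau)^4N\le3(20c_0)^4\delta N$. For small $c_0$, inequality~\eqref{eq:symmetric} yields
\begin{equation}\label{eq:part3}
\E\cost_{1/10}(\tau Z)\le\frac\gamma{8n}\,\delta^{1/6}\frac NL .
\end{equation}

In the decomposition of $hy$, the errors add up to at most $1/2+\lambda\tau+\lambda/5<1$. Summing \eqref{eq:part1}, \eqref{eq:part2} and~\eqref{eq:part3}, we obtain
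\[
\E\cost_1(hy)\le(C+\gamma/2)\,\delta^{1/6}N/L .
\]
Since $h$ was arbitrary, $\gamma\le C+\gamma/2$, and so $\gamma$ is bounded.

Taking $h=(2,\dots,2)$ gives $\E\cost_{1/2}(y)\le CN/L$. Changing one entry of $y$ changes $\cost_{1/2}(y)$ by at most one. By the bounded differences inequality~\cite{mcdiarmid}, the cost exceeds its mean by $N/L$ with probability at most $\exp(-2N/L^2)$.
\end{proof}

\section{Single Hidden Layer, FC-BNN, Upper Bounds}
\label{sec:binary}

We now construct a dictionary from neurons. In this section $L=\log d$. The three lemmas below hold for every $L\in[\log d,d]$, and Section~\ref{sec:ternary} uses them with $L=d$. Define the set of central levels and their sum by
\[
\Kcal=\big\{k:\ N_k>d^{-1/2}L^{-4}N\big\},\qquad H=\bigoplus_{k\in\Kcal}H_k ,
\]
and let $\Pi$ be the orthogonal projection onto $H$. By~\eqref{eq:binomial}, all $k\in\Kcal$ satisfy $|k-d/2|\le2\sqrt{d\log d}$. We first justify that $H^\perp$ was treated as free.

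\begin{lemma}\label{lem:free}
There is a set of at most $CN/L^2$ binary neurons whose span contains $H^\perp$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} A common set of weight vectors.
Let $\theta\ge1/N$. We claim that there is a set of at most $C\theta N\log d$ vectors $\bw\in\{\pm1\}^d$ whose functions $u_{\bw,k}$ span $H_k$, simultaneously for all $k$ with $N_k\le\theta N$.

By~\eqref{eq:average}, each $H_k$ has a basis of functions $u_{\bw,k}$. Multiplying all its weight vectors coordinatewise by one uniform sign vector gives another basis, in which each individual weight vector is uniform. A subspace of codimension $j$ misses at least $j$ members of any basis. Hence it misses $u_{\bw,k}$, for uniform $\bw$, with probability at least $j/N_k$.

After $n=\lceil\theta N\log d\rceil$ independent draws, the expected codimension of the span in $H_k$ is thus at most $N_k(1-1/N_k)^n\le\theta N/d$. For some outcome, the codimensions sum to at most $2\theta N$ over the levels in question. Adding one weight vector per missing dimension proves the claim.

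\textbf{Step 2:} Very small levels.
Take $\theta=d^{-4}$. For each weight vector from Step~1, take $d+1$ neurons that span $U_{\bw}$. These are $O(N/d^2)$ neurons. Their span contains the sum $E$ of all levels with $N_k\le d^{-4}N$.

\textbf{Step 3:} The remaining levels.
By~\eqref{eq:binomial}, at most $3\sqrt{d\log d}$ levels lie outside $E$. The space $U_{\bw}$ has one basis vector in each level, so $3\sqrt{d\log d}$ neurons suffice to span it modulo $E$. Take such neurons for each weight vector given by Step~1 with $\theta=d^{-1/2}L^{-4}$. Their number is $O(N(\log d)^{3/2}L^{-4})=O(N/L^2)$. Together with $E$, they span all levels outside $\Kcal$.
\end{proof}

Fix $s$ with $0.99d\le s\le d$. Let $\pi$ be the uniform distribution on the ternary vectors with $s$ nonzero entries, so that $s=d$ is the binary case. Let $\Dcal_s$ be the family of nonzero vectors of the form
\[
a_{\bw,r}=\Big(\frac{N\pi(\bw)}{\sqrt d}\Big)^{1/2}\,\Pi\phi_{\bw,r}.
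\]
Modulo $H^\perp$, each of them is a combination of two neurons, and so is each coordinate vector. By Lemma~\ref{lem:free}, every $f$ is therefore approximated within $\eps$ by a network of width at most
\begin{equation}\label{eq:width}
2\cost_\eps(f)+CN/L^2 .
\end{equation}
This network is ternary, and it is an FC-BNN if $s=d$.

Comparing the two orthonormal bases of $U_{\bw}$ shows that
\begin{equation}\label{eq:P}
P_{\bw}:=\sum_r(\Pi\phi_{\bw,r})(\Pi\phi_{\bw,r})^\top=\sum_{k\in\Kcal}u_{\bw,k}u_{\bw,k}^\top
\end{equation}
is the orthogonal projection onto $\Pi U_{\bw}$. Since different levels are orthogonal,
\begin{equation}\label{eq:angle}
\norm{P_{\bw}P_{\bw'}}=\max_{k\in\Kcal}|\ip{u_{\bw,k}}{u_{\bw',k}}| .
\end{equation}

\begin{lemma}\label{lem:moments}
The dictionary $\Dcal_s$ satisfies~\eqref{eq:second}. For a unit vector $v\in H$, put $q_{\bw}=\norm{P_{\bw}v}^2$. Then, with $\bw\sim\pi$ and for every $\mu>0$,
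\begin{equation}\label{eq:reduction}
\sum_{a\in\Dcal_s}\frac{\ip va^4}{\norm a^2}\le2\mu L^4+\frac N{\sqrt d}\,\E\big[q_{\bw}\mathbf 1\{q_{\bw}>2\mu\}\big].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:P} and~\eqref{eq:average},
\[
S=\frac N{\sqrt d}\,\E P_{\bw}=\sum_{k\in\Kcal}\frac N{\sqrt d\,N_k}\,\Pi_k .
\]
The eigenvalues lie in $[1,L^4]$, by~\eqref{eq:binomial} and the definition of $\Kcal$. Put $z_k=(2k-d)/\sqrt d$. Then $\sum_k(N_k/N)(1+z_k^2)=2$ and $\sum_k(1+z_k^2)^{-1}\le2\sqrt d$. By Cauchy--Schwarz,
\[
\tr S^{1/2}\le Nd^{-1/4}\sum_k\sqrt{N_k/N}\le2N .
\]

Each $a=a_{\bw,r}$ lies in the range of $P_{\bw}$, so $\ip va^2\le q_{\bw}\norm a^2$. By~\eqref{eq:P}, the left side of~\eqref{eq:reduction} is therefore at most $Nd^{-1/2}\E q_{\bw}^2$. The claim follows from $q_{\bw}\le1$ and $Nd^{-1/2}\E q_{\bw}=\ip v{Sv}\le L^4$.
\end{proof}

\begin{lemma}\label{lem:few}
Let $P_1,P_2,\dots$ be finitely many orthogonal projections with $\norm{P_iP_j}\le\mu$ for $i\ne j$, where $\mu>0$. For a unit vector $v$, let $B=\{i:\norm{P_iv}^2>2\mu\}$. Then $|B|\le1/\mu$ and $\sum_{i\in B}\norm{P_iv}^2\le2$.
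\end{lemma}

\begin{proof}
The Gram matrix of the unit vectors $P_iv/\norm{P_iv}$, $i\in B$, has norm at most $1+\mu|B|$. Hence $2\mu|B|\le\sum_{i\in B}\norm{P_iv}^2\le1+\mu|B|$, which gives both statements.
\end{proof}

\begin{theorem}\label{thm:binary}
Every function $f:\{\pm1\}^d\to[-1,1]$ satisfies, for all $0<\eps\le1/2$,
\[
\nbin(f,\eps)\le C\,2^d\min\Big\{1,\ \frac{\log(1/\eps)+\log\log d}{\log d}\Big\}.
\]
Moreover, all but a fraction $\exp(-2^d/\log^2d)$ of the Boolean functions satisfy
\[
\nbin(f,1/2)\le C\,2^d/\log d .
\]
\end{theorem}

\begin{proof}
Take $L=\log d$ and $s=d$. By Theorem~\ref{thm:dictionary}, Lemma~\ref{lem:moments} and~\eqref{eq:width}, it suffices to verify~\eqref{eq:fourth}.

For $k\in\Kcal$ and fixed $\bw$, equation~\eqref{eq:average} gives
\[
\sum_{\bw'\in\{\pm1\}^d}\ip{u_{\bw,k}}{u_{\bw',k}}^2=N/N_k\le\sqrt d\,L^4 .
\]
Each summand depends only on the Hamming distance between $\bw$ and $\bw'$. Every distance other than $0$ and $d$ occurs at least $d$ times. By~\eqref{eq:angle}, we conclude that $\norm{P_{\bw}P_{\bw'}}\le\mu:=L^2d^{-1/4}$ for $\bw'\ne\pm\bw$.

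We have $P_{-\bw}=P_{\bw}$, so we apply Lemma~\ref{lem:few} to one vector from each pair $\pm\bw$. It bounds the expectation in~\eqref{eq:reduction} by $4/N$. The right side of~\eqref{eq:reduction} is thus at most
\[
2L^6d^{-1/4}+4d^{-1/2}\le d^{-1/5}=e^{-L/5}. \qedhere
\]
\end{proof}

\section{Negative Result: Smaller Widths Do Not Suffice}
\label{sec:negative}

The following lower bounds allow arbitrary real output weights. The first one applies even if the network only has to produce the correct sign.

\begin{theorem}\label{thm:lower}
Let $L=\log d$ for FC-BNNs and $L=d$ for ternary networks.
\begin{itemize}
\item[(a)] At most $2^{N/2}$ of the $2^N$ Boolean functions are classified by a network of width at most $N/(10L)$.
\item[(b)] For every $0<\eps\le1/2$, some $f:\{\pm1\}^d\to[-1,1]$ requires width at least $cN\min\{1,\log(1/\eps)/L\}$ for uniform error $\eps$.
\end{itemize}
\end{theorem}

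\begin{proof}
Each weight vector gives at most $d+2$ different neurons. In both cases there are therefore at most $Ne^{2L}$ neurons. For $1\le n\le N$, the networks of width at most $n$ lie in a union of at most $(e^{2L+1}N/n)^n$ subspaces of dimension at most $n$.

\textbf{Part (a):}
Such a subspace meets at most $2\sum_{i<n}\binom{N-1}i\le2(eN/n)^n$ open orthants of $\Rbb^N$~\cite{cover}. For $n=\lfloor N/(10L)\rfloor$, the logarithm of the number of classified functions is hence at most
\[
\log2+n\big(2L+2\log(eN/n)\big)\le3nL<\tfrac N2\log2 .
\]

\textbf{Part (b):}
Suppose that width $n\le N$ suffices for all $f$. By (a), we have $n>N/(10L)$, which settles the case $\eps\ge1/4$. Let $\eps<1/4$. In each subspace, the vectors with $\norm F_\infty\le2$ have an $\eps$-net in $\norm\cdot_\infty$ of size at most $(1+4/\eps)^n\le(5/\eps)^n$. The cubes of side $4\eps$ around all net points cover $[-1,1]^N$. Comparing volumes gives
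\[
\tfrac N2\log(1/\eps)\le N\log\frac1{2\eps}
\le n\big(2L+\log(5eN/n)+\log(1/\eps)\big)\le n\big(3L+\log(1/\eps)\big). \qedhere
\]
\end{proof}

Theorems~\ref{thm:binary} and~\ref{thm:lower} show that the optimal FC-BNN width for almost all Boolean functions is $\Theta(2^d/\log d)$, both for classification and for uniform error $1/2$. They also show that
\[
\max_{\norm f_\infty\le1}\nbin(f,\eps)=\Theta\Big(2^d\min\Big\{1,\frac{\log(1/\eps)}{\log d}\Big\}\Big)
\qquad\text{uniformly for }0<\eps\le\frac1{\log d}.
\]

\section{Remove Connections From the Hidden Layer}
\label{sec:ternary}

A BNN that need not be fully connected is a ternary network. Its neurons can also store information in the positions of their zeros. The next theorem shows that this provides $\Omega(d)$ usable bits per neuron.

\begin{theorem}\label{thm:ternary}
Every function $f:\{\pm1\}^d\to[-1,1]$ satisfies, for all $0<\eps\le1/2$,
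\[
\nter(f,\eps)\le C\,2^d\min\Big\{1,\ \frac{\log(1/\eps)+\log d}d\Big\}.
\]
Moreover, all but a fraction $\exp(-2^d/d^2)$ of the Boolean functions satisfy $\nter(f,1/2)\le C\,2^d/d$.
\end{theorem}

\begin{proof}
Take $L=d$, $m=\lfloor d/100\rfloor$ and $s=d-m$. As before, it suffices to verify~\eqref{eq:fourth}. Fix a unit vector $v\in H$, and put $\mu=(2/3)^{m/2}$. Call a set of $m$ coordinates \emph{heavy} if it is the zero set of some $\bw$ with $q_{\bw}>2\mu$. Note that $s/3\le k\le2s/3$ for all $k\in\Kcal$.

\textbf{Step 1:} Few zero sets are heavy.
A uniform $m$-set shares more than $m/2$ elements with a fixed one with probability at most $2^m(m/d)^{m/2}\le5^{-m}$. Greedy selection therefore gives a family of at least $5^m$ sets of size $m$, any two of which share at most $m/2$ elements. If the zero sets of $\bw$ and $\bw'$ are different members of this family, their supports share at most $s-m/2$ elements. Then \eqref{eq:zonal} and~\eqref{eq:angle} give
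\[
\norm{P_{\bw}P_{\bw'}}\le\max_{k\in\Kcal}\binom{s-\lceil m/2\rceil}k\Big/\binom sk
\le\max_{k\in\Kcal}(1-k/s)^{m/2}\le\mu .
\]
By Lemma~\ref{lem:few}, at most $1/\mu$ members of the family are heavy. The same holds for the image of the family under any permutation of the coordinates. Averaging over permutations, a uniform $m$-set is heavy with probability at most $5^{-m}/\mu$.

\textbf{Step 2:} The contribution of one zero set.
Fix the zero set of $\bw$ and average over the signs. The mean of $u_{\bw,k}u_{\bw,k}^\top$ is then at most $\binom sk^{-1}\Pi_k$. For $k\in\Kcal$, we have
\[
\binom sk=N_k\prod_{i=0}^{m-1}\Big(1-\frac k{d-i}\Big)\ge3^{-m}N_k .
\]
The conditional mean of $Nd^{-1/2}q_{\bw}$ is therefore at most $3^mL^4$.

Combining the two steps, the right side of~\eqref{eq:reduction} is at most
\[
L^4\big(2\mu+(3/5)^m/\mu\big)\le3d^4(2/3)^{m/2}\le e^{-d/1000}. \qedhere
\]
\end{proof}

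By Theorem~\ref{thm:lower}, the bound for almost all Boolean functions is optimal, and the bound for all functions is optimal when $\eps\le1/d$.

\begin{remark}
Binary weights are the only exceptional case among fixed finite weight sets that are symmetric about zero and contain a nonzero value. Every other such set is a multiple of $\{-1,0,1\}$ or contains $\pm a,\pm b$ with $0<a<b$. In the latter case, the sphere construction of~\cite{aaronson} applies. For $\boldsymbol z\in\{\pm1\}^d$ and a set $T$ of coordinates, let $w_i=az_i$ for $i\in T$ and $w_i=bz_i$ otherwise. Then $\bw\cdot\bx=\bw\cdot\boldsymbol z-2a$ holds exactly for the neighbors of $\boldsymbol z$ in the directions $T$. The cube is covered by at most $2^{d+1}/d$ spheres of radius one~\cite[Lemma~10]{aaronson}, so $O(2^d/d)$ neurons represent any Boolean function. The proof of Theorem~\ref{thm:lower}(a) gives the matching lower bound, with a constant that depends on the weight set.
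\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We determined the order of the width that an FC-BNN with one hidden layer needs for almost all Boolean functions, and for the approximation of all bounded functions within $\eps\le1/\log d$. One neuron per input point is optimal up to a constant factor exactly when the error is polynomially small in $d$. For almost all Boolean functions, FC-BNNs need $\Theta(d/\log d)$ times as many neurons as ternary networks and $\Theta(d^2/\log d)$ times as many as networks with real weights.

Three questions remain open. First, for the hardest Boolean function, we only locate the FC-BNN width between $\Omega(2^d/\log d)$ and $O(2^d\log\log d/\log d)$. Second, our upper bounds are asymptotic existence results, and we do not know how to find the networks in time polynomial in $2^d$. Third, they use real output weights. These can be binarized by duplicating neurons~\cite[Section~7]{yayla}, but that increases the width, and our results do not determine the optimal width with a binary output layer.

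\end{document}
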